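\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\title[Marginal growth rates in a fixed dimension]{On marginal growth rates of finite sets of real matrices in a fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given a finite set of real $d\times d$ matrices with joint spectral radius $1$, let $\bar a_n$ be the largest norm of a product of at most $n$ of its elements. For every $d$ we determine which sequences arise in this way, up to an arbitrarily small power of $n$. We prove that there are always integers $0\le i\le j$ satisfying $3j-i\le 2d-2$ such that $\bar a_{mn}/\bar a_n$ lies between constant multiples of $m^i$ and $m^j$ for all $m$ and $n$. Conversely, if $i$ and $j$ satisfy these inequalities, $f(x)/x^i$ is non-decreasing and $f(x)/x^j$ is non-increasing, then for every $\eps>0$ there is such a set for which $\bar a_n$ is within a factor $O(n^\eps)$ of $f(n)$ at every time $n$. One consequence is that growth which is sublinear along a subsequence is $O(n^{\lfloor 2(d-1)/3\rfloor})$ at all times, and this exponent is optimal.
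\end{abstract}
\maketitle

\section{Introduction and overview}

Let $\A$ be a finite nonempty set of real $d\times d$ matrices, and put
\[a_n:=\max_{A_1,\ldots,A_n\in\A}\|A_n\cdots A_1\|,\qquad \bar a_n:=\max\{1,a_1,\ldots,a_n\}.\]
The limit $\varrho(\A):=\lim a_n^{1/n}$ is the \emph{joint spectral radius} of $\A$ (see \cite{Ju09}). When it is nonzero we can rescale so that $\varrho(\A)=1$, and Varney and Morris \cite{VM} then call $(a_n)$ the \emph{marginal instability rate sequence} of $\A$. We work with its running maximum $\bar a_n$, as did Guglielmi and Zennaro \cite{GZ}. This is the greatest distance from the origin which the linear switching system defined by $\A$ can reach from the unit ball within $n$ steps. It is also the marginal instability rate sequence of $\A\cup\{I\}$, and it is comparable to $a_n$ exactly when $(a_n)$ is weakly increasing in the sense of \cite{VM}.

For one matrix the Jordan form shows that $\bar a_n$ is comparable to one of $1,n,\ldots,n^{d-1}$. Integer powers also describe the growth of finite sets of integer matrices \cite{BCH,JPB}. For general sets the bound $O(n^{d-1})$ persists, and can be refined using block triangular forms \cite{CMS}, but much else changes. Guglielmi and Zennaro \cite{GZ} obtained fractional powers of $n$ from infinite compact sets in dimension two, whereas a finite set in that dimension has either bounded or linear growth \cite{GZ,Mo24}. In dimension three Protasov and Jungers \cite{PJ} found a pair for which $a_n=O(n^{1/3})$, this being sharp along a subsequence, and Morris \cite{Mo22} found pairs for which $\log a_n/\log n$ oscillates between $0$ and $1$. Varney and Morris \cite{VM} extended the first of these examples to all exponents in $[\frac13,\frac12)$, and obtained growth comparable to $n^{1/3}$ at all times in dimension six. They asked whether every power $n^\gamma$ occurs. Colbrook and Stepaniants \cite[Theorem 3.1]{CS} have recently shown that it does, using dimension at most $6(\lfloor\gamma\rfloor+1)$.

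These examples leave open what replaces the list $1,n,\ldots,n^{d-1}$ for a finite set in a given dimension $d\geq3$. In this article we answer this question for $\bar a_n$, up to factors $n^\eps$. Think of $\log\bar a_n$ as a function of $\log n$. We show that, up to a bounded error, its slope is confined to an interval $[i,j]$ whose endpoints are non-negative integers satisfying
\begin{equation}\label{eq:law}3j-i\le 2d-2.\end{equation}
Conversely, every function with slope confined to such an interval is matched at all times, to within $\eps\log n+O(1)$, by a finite set in dimension $d$. The set and its cardinality depend on $\eps$. The maximal intervals in the first few dimensions are as follows.
\[\begin{array}{c|ccccc}
d&2&3&4&5&6\\ \hline
&\{0\},\{1\}&[0,1],\{2\}&[0,2],\{3\}&[0,2],[1,3],\{4\}&[0,3],[2,4],\{5\}
\end{array}\]
We may rewrite \eqref{eq:law} as $d\ge 1+i+\frac32(j-i)$. Thus a power of $n$ which is present on every time scale costs one dimension, as in a Jordan block, while an adjustable power costs one and a half. In particular, fast growth on one time scale forces growth on all others. For example, if $\liminf\bar a_n/n=0$ then $i=0$, so that $\bar a_n=O(n^{\lfloor2(d-1)/3\rfloor})$.

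After some preliminaries we prove the necessity of \eqref{eq:law} in \S\ref{se:nec} (Theorem \ref{th:nec}) by an algebraic argument. Sufficiency requires an adjustable source of growth which occupies only two dimensions. We build one in \S\ref{se:rot} from $2\times2$ matrices whose products remain extremal along the codings of a circle rotation by several intervals. In \S\ref{se:suf} we choose the endpoints of these intervals so as to produce prescribed growth (Theorem \ref{th:suf}), and deduce the classification (Corollary \ref{co:class}). In \S\ref{se:exp} we describe the resulting relation between lower and upper growth exponents (Theorem \ref{th:exp}).

\section{Preliminaries}

\subsection{Definitions and notation}

We write $M_d(\R)$ for the real $d\times d$ matrices with the Euclidean operator norm. The notation $b\lesssim c$ means that $b\le Cc$ for a constant $C$ which may depend on the matrices and other fixed data, but not on running variables such as $n$. We write $b\simeq c$ if $b\lesssim c\lesssim b$. The empty product of matrices is $I$.

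\begin{definition}
Let $0\le i\le j$ be integers. A function $f\colon[1,\infty)\to(0,\infty)$ has \emph{type $(i,j)$} if $f(x)/x^i$ is non-decreasing and $f(x)/x^j$ is non-increasing. The pair $(i,j)$ is \emph{admissible in dimension $d$} if it satisfies \eqref{eq:law}.
\end{definition}

Until the end of \S\ref{se:nec} we fix a finite set $\A\subset M_d(\R)$ with $\varrho(\A)=1$, and \emph{product} means product of elements of $\A$. Let $\cA$ be the algebra spanned by all products, and let $K_n\subset\cA$ be the convex hull of the products of length at most $n$ and their negatives. Then $K_nK_m\subseteq K_{n+m}$. We fix $L\geq1$ such that $K_L$ is a neighbourhood of zero in $\cA$.

By a \emph{module} we mean a quotient of two $\A$-invariant subspaces of $\R^d$, equipped with some norm. For a module $M$ define
\[g_M(n):=\max_{X\in K_n}\|X|_M\|.\]
This is non-decreasing, it is at least $1$ unless $M=0$, and $g_{\R^d}(n)=\bar a_n$. If $M$ is isomorphic to a submodule or quotient of $M_1\oplus M_2$ then $g_M\lesssim g_{M_1}+g_{M_2}$. A nonzero module $M$ is \emph{local} if it has a proper submodule $M'$ which contains all its proper submodules. We use the standard facts that the Jacobson radical $\J$ of $\cA$ is a nilpotent ideal, that it contains every nilpotent ideal, and that $\J M=M'$ when $M$ is local.

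Given a submodule $U$ of $M$, we identify $W:=M/U$ with a linear complement of $U$ and write $X|_M=\left(\begin{smallmatrix}X^U&X^D\\0&X^W\end{smallmatrix}\right)$. Then
\begin{equation}\label{eq:corner}(A_1\cdots A_k)^D=\sum_{t=1}^k(A_1\cdots A_{t-1})^UA_t^D(A_{t+1}\cdots A_k)^W.\end{equation}

\subsection{Two known lemmas}

The first lemma collects standard bounds; compare \cite[\S\S2--3]{VM}.

\begin{lemma}\label{le:basic}
Let $M$ be a module and $U$ a proper submodule.
\begin{enumerate}[(i)]
\item If $M$ is irreducible then $g_M$ is bounded.
\item If $U\ne0$ then $g_M\lesssim n\,g_Ug_{M/U}$.
\item We have $g_M\lesssim n^{\dim M-1}$ and $g_M\lesssim n^{\dim U}g_{M/U}$.
\end{enumerate}
\end{lemma}
\begin{proof}
An irreducible finite set with joint spectral radius at most $1$ has bounded products by Barabanov's theorem \cite{Ba}, \cite[Theorem 2.1]{Ju09}. This is (i). Part (ii) follows from \eqref{eq:corner}, and (iii) follows from (i) and (ii) by induction on the dimension.
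\end{proof}

The second is a form of the two-dimensional dichotomy of \cite{GZ,Mo24}. It is the only point in the proof of Theorem \ref{th:nec} at which finiteness is essential.

\begin{lemma}\label{le:two}
If $\dim M=2$ and $g_M$ is unbounded, then some product acts on $M$ as a unipotent map other than the identity.
\end{lemma}
\begin{proof}
By Lemma \ref{le:basic}(i) the action on $M$ is triangular in some basis, and its diagonal entries lie in $[-1,1]$. Suppose that the conclusion fails. Let $G$ be the monoid generated by those $A|_M$ which have determinant $\pm1$. The square of each element of $G$ is unipotent, hence trivial. So $G$ is a finitely generated abelian group of exponent at most two, and is finite.

Every product acts as $Y_1\cdots Y_kY$, where $Y\in G$ and each $Y_t$ lies in the finite set $G\cdot\{A|_M\colon A\in\A,\ |\det A|_M|<1\}$. There is $\lambda<1$ such that each member of this set has a diagonal entry of modulus at most $\lambda$. Let $\alpha_t$ be the modulus of the first diagonal entry of $Y_1\cdots Y_t$, and $\beta_t$ that of the second diagonal entry of $Y_{t+1}\cdots Y_k$. Then
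\[(1-\lambda)\alpha_{t-1}\beta_t\le(\alpha_{t-1}-\alpha_t)+(\beta_t-\beta_{t-1}).\]
By \eqref{eq:corner} the off-diagonal entry of $Y_1\cdots Y_k$ has modulus at most $2/(1-\lambda)$. Thus $g_M$ is bounded, a contradiction.
\end{proof}

\section{The constraint imposed by the dimension}\label{se:nec}

The object of this section is the following result.

\begin{theorem}\label{th:nec}
Let $\A\subset M_d(\R)$ be finite with $\varrho(\A)=1$. Then there exist a pair $(i,j)$ admissible in dimension $d$ and a constant $C>0$ such that
\[C^{-1}m^i\,\bar a_n\le\bar a_{mn}\le Cm^j\,\bar a_n\qquad\text{for all integers }m,n\ge1.\]
In particular $\bar a_n\simeq f(n)$ for some function $f$ of type $(i,j)$.
\end{theorem}

The integer $j$ will count the steps in a chain of invariant subspaces along which growth occurs. If $j$ is large compared with $d$, then many of these steps are two-dimensional and so, by Lemma \ref{le:two}, produce linear growth. The main difficulty is to show that they each contribute a factor of $n$ to the growth of the whole system, which might otherwise be dominated by other subspaces or reduced by cancellation.

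Call a linear functional on $\cA$ \emph{tame} if it is bounded on the set of all products, and let $\E$ be the intersection of the kernels of the tame functionals. The tame functionals form a vector space, so they are precisely the functionals which vanish on $\E$.

\begin{lemma}\label{le:ideal}
The space $\E$ is a nilpotent two-sided ideal, and $g_M$ is bounded if and only if $\E M=0$. For every $E\in\E$ there is a sequence $\omega_n\to\infty$ with $\omega_nE\in K_n$.
\end{lemma}
\begin{proof}
If $\varphi$ is tame and $A,B$ are products then $X\mapsto\varphi(AXB)$ is tame, so $\E$ is an ideal. The function $g_M$ is bounded exactly when all matrix coefficients of $M$ are tame, that is, when $\E M=0$. Thus $\E$ annihilates every irreducible module, and $\E^d=0$.

Suppose that some $E\in\E$ lies outside the symmetric convex set $\bigcup_nK_n$. Then there is a nonzero functional $\varphi$ with $|\varphi|\le\varphi(E)$ on that set. It is tame, so $\varphi(E)=0$, and hence $\varphi$ vanishes on $K_L$. This is impossible. Therefore $\E\subseteq\bigcup_nK_n$, which gives the last assertion.
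\end{proof}

From now on $j$ is the largest integer such that $\E^j\ne0$, where $\E^0:=\cA$.

\begin{lemma}\label{le:double}
There exist $C$ and $n_0$ such that $K_{mn}\subseteq Cm^jK_n$ for all $m\ge1$ and $n\ge n_0$.
\end{lemma}
\begin{proof}
Let $R\colon\cA\to\cA$ be a linear projection with kernel $\E$. Its coordinates are tame, so there is $C_1\geq1$ such that $RX\in C_1K_L$ for every product $X$. Let $X_1,\ldots,X_m$ be products of length at most $N$. Put $Y_0:=I$, $Y_k:=R(X_1\cdots X_k)$ and $E_k:=Y_{k-1}X_k-Y_k$. Then $E_k\in\E\cap2C_1K_{N+L}$ and
\[X_1\cdots X_m=Y_m+\sum_{k=1}^mE_kX_{k+1}\cdots X_m.\]
Expand each $X_{k+1}\cdots X_m$ in the same way, and repeat. Since $\E^{j+1}=0$, we obtain a sum of at most $1+m+\cdots+m^j$ terms. Each term consists of at most $j$ factors from $2C_1K_{N+L}$ and one factor from $C_1K_L$. Hence $K_{mN}\subseteq C_2m^jK_{(j+1)N}$ for all $m$ and all $N\ge(j+1)L$. For large $n$ take $N:=\lfloor n/(j+1)\rfloor$, and apply this inclusion with $2(j+1)m$ in place of $m$.
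\end{proof}

Call a sequence $(X_n)$ in $\cA$, indexed by an infinite set of positive integers, \emph{moderate} if there is $C$ such that $X_n\in CK_n$ for all large $n$. Constant sequences are moderate, and by Lemma \ref{le:double} so are sums and termwise products of moderate sequences. A moderate sequence satisfies $\|X_n|_M\|\lesssim g_M(n)$ for every module $M$.

\begin{lemma}\label{le:lin}
If $\dim M=2$ and $\E M\ne0$, then there is $N\in\E$ such that $NM\ne0$ and the sequence $(nN)$ is moderate.
\end{lemma}
\begin{proof}
Let $X$ be the product given by Lemma \ref{le:two}, and let $\Pi$ be the spectral projection of $X$ for the eigenvalue $1$. This is a polynomial in $X$ and acts as the identity on $M$. Define $N:=\log(I+(X-I)\Pi)\in\cA$ by the terminating power series. Then $NM\ne0$, $N\Pi=N$, and
\[X^{kn}\Pi=\sum_{t=0}^{d-1}k^t\,\frac{(nN)^t\Pi}{t!}\qquad(k=0,\ldots,d-1).\]
Inverting a Vandermonde matrix expresses $nN$ as a fixed linear combination of the moderate sequences $(X^{kn}\Pi)_n$. Tame functionals are bounded on moderate sequences, so they vanish at $N$.
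\end{proof}

We next give a condition under which Lemma \ref{le:basic}(ii) is sharp.

\begin{lemma}\label{le:glue}
Let $U\subset U''\subseteq V$ be submodules of $\R^d$, where $U$ is local with maximal submodule $U'$. Suppose that $\dim U/U'=\dim U''/U=1$, that $\E U''\not\subseteq U'$, and that $g_{V/U''}=o(g_{V/U})$. Then $g_V\simeq n\,g_Ug_{V/U}$.
\end{lemma}
\begin{proof}
Put $W:=V/U$. If the conclusion fails, then $g_V=o(ng_Ug_W)$ along some infinite set of integers, to which we restrict $n$.

Consider the integers $k\ge0$ for which, on some infinite subset, there is a moderate sequence $X_n\in\J^k$ with $\|X_n^U\|\gtrsim g_U(n)$. The value $k=0$ qualifies and $\J$ is nilpotent, so there is a largest such $k$. Choose a corresponding sequence and restrict $n$ to its index set. By maximality,
\begin{equation}\label{eq:X}\|(X_nZ_n)^U\|=o(g_U)\quad\text{for every moderate sequence }Z_n\in\J.\end{equation}
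In the same way, after a further restriction we find a moderate sequence $(Y_n)$ with $\|Y_n^W\|\gtrsim g_W(n)$ and
\begin{equation}\label{eq:Y}\|(Z_nY_n)^W\|=o(g_W)\quad\text{for every moderate sequence }Z_n\in\J.\end{equation}
We may also assume that $X_n^U/g_U(n)\to\bar X\ne0$ and $Y_n^W/g_W(n)\to\bar Y\ne0$. By \eqref{eq:X} the map $\bar X$ vanishes on $\J U=U'$, so its kernel is $U'$. Since $g_{V/U''}=o(g_W)$, the image of $\bar Y$ is the line $U''/U$.

Apply Lemma \ref{le:lin} to $U''/U'$ to obtain $N\in\E\subseteq\J$. We have $NU\subseteq U'$ and $NU''\subseteq U$, but $NU''\not\subseteq U'$. Consequently $\bar XN^D\bar Y\ne0$. Now
\[(X_n\,nN\,Y_n)^D=nX_n^UN^DY_n^W+(X_n\,nN)^UY_n^D+X_n^D(nN\,Y_n)^W,\]
and the first term on the right has norm $\gtrsim ng_Ug_W$ for large $n$. Expanding $Y_n^D$ by \eqref{eq:corner} shows that the second has norm
\[\lesssim n\,g_W(n)\max_{Z\in K_n}\|(X_n\,nNZ)^U\|,\]
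which is $o(ng_Ug_W)$ by \eqref{eq:X}. Expanding $X_n^D$ and using \eqref{eq:Y} gives the same bound for the third. Since $(X_n\,nN\,Y_n)$ is moderate we obtain $g_V\gtrsim ng_Ug_W$, a contradiction.
\end{proof}

A \emph{chain} in a submodule $V\subseteq\R^d$ is a sequence of local submodules $M_0\subset\cdots\subset M_r$ of $V$ such that $M_{s-1}\subseteq\E M_s$ for $1\le s\le r$. Since $\E M_s\subseteq M_s'$, we have
\[M_0'\subset M_0\subseteq M_1'\subset M_1\subseteq\cdots\subseteq M_r'\subset M_r\subseteq M_{r+1}':=V.\]
For $1\le s\le r+1$ let $\sigma_s:=\dim M_s'/M_{s-1}$. Let $\pi_s:=1$ if $s\le r$ and $\dim M_s/M'_{s-1}=2$, and let $\pi_s:=0$ otherwise. Note that $\pi_s=1$ forces $\sigma_s=0$. Finally put
\[\kappa_s:=\sum_{t=1}^s(\pi_t-\sigma_t),\qquad D_s:=\max_{s\le t\le r+1}(\kappa_s-\kappa_t),\]
and call $\kappa_{r+1}$ the \emph{weight} of the chain. The following lemma will supply the last hypothesis of Lemma \ref{le:glue}.

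\begin{lemma}\label{le:dom}
Given a chain in $V$, let $0\le s\le r$ and let $S$ be a submodule of $V$ which does not contain $M_s$. Then $g_{V/M_s}=o(n^{D_s}g_{V/S})$.
\end{lemma}
\begin{proof}
We use downward induction on $s$. Since $D_r=\dim V/M_r$ and $g_{V/S}\ge1$, the case $s=r$ follows from Lemma \ref{le:basic}(iii).

Let $s<r$. We first choose $E\in\E$ and $\omega_n\to\infty$ such that $EM_{s+1}\not\subseteq S$ and $(\omega_nE)$ is moderate. This is possible by Lemma \ref{le:ideal}, because $M_s\subseteq\E M_{s+1}$. If $\pi_{s+1}=1$ then we can take $\omega_n=n$. Indeed, Lemma \ref{le:lin} applied to $M_{s+1}/M_s'$ gives an $E$ for which $EM_{s+1}$ lies in $M_s$ but not in $M'_s$, whereas $S\cap M_s\subseteq M_s'$.

The set $S^+:=\{y\in V\colon E\cA y\subseteq S\}$ is a submodule which does not contain $M_{s+1}$. The seminorm $y\mapsto\max_{Y\in K_L}\|EYy+S\|$ has kernel $S^+$, so it induces a norm on $V/S^+$. Therefore
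\begin{equation}\label{eq:shift}g_{V/S^+}(n)\lesssim\max_{Y\in K_L,\,X\in K_n}\|(EYX)|_{V/S}\|\lesssim\omega_n^{-1}g_{V/S}(n)\end{equation}
for large $n$. Since $M_{s+1}$ is local, $(S^++M'_{s+1})\cap M_{s+1}=M'_{s+1}$. Thus $V/M'_{s+1}$ embeds in the direct sum of $V/M_{s+1}$ and a quotient of $V/S^+$. By Lemma \ref{le:basic}(iii), the induction hypothesis for $S^+$, and \eqref{eq:shift},
\[g_{V/M_s}\lesssim n^{\sigma_{s+1}}\left(g_{V/S^+}+g_{V/M_{s+1}}\right)\lesssim\frac{n^{\sigma_{s+1}}}{\omega_n}\left(1+o(n^{D_{s+1}})\right)g_{V/S}.\]
As $D_s=\max\{0,D_{s+1}+\sigma_{s+1}-\pi_{s+1}\}$, this is $o(n^{D_s}g_{V/S})$ for either value of $\pi_{s+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:nec}]
The upper bound follows from Lemma \ref{le:double} for $n\ge n_0$, and then for $n<n_0$ because $\bar a_{mn}\le\bar a_{mn_0}$.

We claim that if $V$ has a chain of weight $\kappa\ge0$, then $g_V(n)/n^\kappa$ is comparable to a non-decreasing sequence. This is clear for $\kappa=0$, and we proceed by induction. If $\kappa\ge1$, let $s-1$ be the last index for which $\kappa_{s-1}<\kappa$. The increments $\pi_t-\sigma_t$ are at most $1$, so
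\[\pi_s=1,\qquad\kappa_{s-1}=\kappa-1,\qquad D_s=0.\]
Lemma \ref{le:dom} with $S=M_{s-1}$ gives $g_{V/M_s}=o(g_{V/M_{s-1}})$. Lemma \ref{le:glue} with $U=M_{s-1}$ and $U''=M_s$ now yields
\[g_V\simeq n\,g_{M_{s-1}}g_{V/M_{s-1}}.\]
The last factor is non-decreasing, and $M_0,\ldots,M_{s-1}$ is a chain of weight $\kappa-1$ in $M_{s-1}$. The claim follows.

We now construct a chain in $\R^d$. Choose a submodule $M_j$ which is minimal subject to $\E^jM_j\ne0$. Having chosen $M_s$, choose $M_{s-1}\subseteq\E M_s$ minimal subject to $\E^{s-1}M_{s-1}\ne0$. All proper submodules of $M_s$ are annihilated by $\E^s$, so their sum is proper and $M_s$ is local. Put $e_s:=\dim M_s/M_s'-1\geq0$. Then
\[\sum_{s=0}^je_s+\sum_{s=1}^{j+1}\sigma_s\le d-j-1,\]
and in particular $j\le d-1$. For $1\le s\le j$ we have $\dim M_s/M'_{s-1}=2+e_{s-1}+\sigma_s+e_s$, so that $\pi_s\ge1-e_{s-1}-\sigma_s-e_s$. The weight of the chain is therefore at least
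\[j-2\sum_{s=0}^je_s-2\sum_{s=1}^{j+1}\sigma_s\ge3j-2d+2.\]
Set $i:=\max\{0,3j-2d+2\}$. Then $i\le j$, the pair $(i,j)$ is admissible, and the lower bound follows from the claim (or from monotonicity if $i=0$). Finally, the two bounds and the monotonicity of $\bar a_n$ show that
\[f(x):=\sup_{n\ge1}\bar a_n\min\{(x/n)^i,(x/n)^j\}\]
is finite and satisfies $f(n)\simeq\bar a_n$. It has type $(i,j)$ because it is a supremum of functions of that type.
\end{proof}

\section{Matrices which follow a circle rotation}\label{se:rot}

In the example of Protasov and Jungers \cite{PJ} a vector is rotated until it nearly returns to its starting point, and is then projected back. This loses a little length and adds a larger amount to a third coordinate. The ratio of gain to loss is dictated by the curvature of the circle. We replace the circle by a convex arc whose shape near its endpoints can be prescribed.

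Codings of rotations by two intervals appear as extremal sequences of $2\times2$ matrices in work of Bousch and Mairesse \cite{BM}, and Bochi and Rams \cite{BR} found geometric constraints relating the stable and unstable directions along extremal orbits. Our construction reverses that reasoning. We begin with directions which vary monotonically, and normalise them by the usual potential for a monotone transport plan on the line.

Let $\theta:=(\sqrt5-1)/2$, identify $\T=\R/\Z$ with $[0,1)$, and let $Tx:=x+\theta$. A \emph{marking} is a finite set $Z\subset\T$ containing $0$, whose points lie on distinct $T$-orbits, and such that $Z\setminus\{0\}$ is invariant under $z\mapsto-\theta-z$. Fix a marking. The set $Z\cup\{-\theta\}$ divides $(0,1)$ into $m:=\#Z+1$ open intervals $I_1,\ldots,I_m$, numbered from left to right. The reflection permutes them, so there is an involution $i\mapsto i^*$ with $TI_i=1-I_{i^*}$.

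We call the points of $Z-k\theta$ with $k\ge0$ \emph{forward cuts}, and those of $Z+k\theta$ with $k\ge1$ \emph{backward cuts}. No point is both. Let $\Omega\subset(0,1)$ be the set of points which are neither. For $0\le x<y\le1$ put
\begin{align*}p(x,y)&:=\min\{k\ge1\colon(Z+k\theta)\cap(x,y)\ne\emptyset\},\\ q(x,y)&:=\min\{k\ge0\colon(Z-k\theta)\cap(x,y)\ne\emptyset\}.\end{align*}
If $x,y\in\Omega$, the first $k\ge0$ for which $T^kx$ and $T^ky$ lie in different intervals $I_i$ is $q(x,y)$ or $q(x,y)-1$. The first $k\ge0$ for which $T^{-k}x$ and $T^{-k}y$ lie in different intervals $TI_i$ is $p(x,y)-1$. We write
\[\delta:=\frac1{18(m+1)},\qquad\Sigma:=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.\]

\begin{proposition}\label{pr:curve}
There exist $B_1,\ldots,B_m\in M_2(\R)$ of determinant $\delta$, non-decreasing functions $s,t\colon\Omega\to[-\frac12,\frac12]$, column vectors $u(x)$ and row vectors $v(x)$ with the following properties, where $\Delta(x,y):=2|s(x)-s(y)|\,|t(x)-t(y)|$.
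\begin{enumerate}[(a)]
\item The vectors $u(x)$ and $v(x)$ are multiples of $(1,s(x))^\top$ and $(1,t(x))$ by factors in $[\frac12,2]$. They are Lipschitz functions of $s(x)$ and of $(s(x),t(x))$ respectively.
\item $e^{-\Delta(x,y)}\le v(x)u(y)\le1$ for all $x,y\in\Omega$.
\item $B_iu(x)=u(Tx)$ and $v(Tx)B_i=v(x)$ for $x\in I_i\cap\Omega$.
\item $\Sigma B_i^\top\Sigma=B_{i^*}$, and $\Sigma v(1-x)^\top=cu(x)$ for a constant $c>0$.
\item $s(y)-s(x)\simeq\delta^{p(x,y)}$ and $t(y)-t(x)\simeq\delta^{q(x,y)}$ for $x<y$.
\item $0<v(x)Bu(y)\le1$ for all $x,y\in\Omega$ and all products $B$ of $B_1,\ldots,B_m$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $t_i:=\frac i{m+1}-\frac12$ and $s_i:=-t_{i^*}$. The numbers $t_i$ are ordered like the intervals $I_i$, and the numbers $s_i$ like the intervals $TI_i$. Let $\eta$ belong to the compact convex set
\[Q:=\left\{\eta\in\left[0,\tfrac1{2(m+1)}\right]^m\colon\eta_{i^*}=\eta_i\text{ for all }i\right\},\]
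and define
\[M_i:=\begin{pmatrix}1&t_i\\s_i&s_it_i+\eta_i\end{pmatrix},\quad F_i(\sigma):=s_i+\frac{\eta_i\sigma}{1+t_i\sigma},\quad G_i(\sigma):=t_i+\frac{\eta_i\sigma}{1+s_i\sigma}.\]
Then $\det M_i=\eta_i$, $\Sigma M_i^\top\Sigma=M_{i^*}$, and
\[M_i(1,\sigma)^\top=(1+t_i\sigma)(1,F_i(\sigma))^\top,\qquad(1,\sigma)M_i=(1+s_i\sigma)(1,G_i(\sigma)).\]
On $[-\frac12,\frac12]$ the maps $F_i$ and $G_i$ are non-decreasing and $\frac12$-Lipschitz, and take values within $\frac1{3(m+1)}$ of $s_i$ and $t_i$ respectively. In particular the ranges of distinct $F_i$ are separated by at least $\frac1{3(m+1)}$, as are those of distinct $G_i$.

\emph{The directions.} By the contraction principle there is a unique $t\colon\Omega\to[-\frac12,\frac12]$ such that $t(x)=G_i(t(Tx))$ for $x\in I_i$. It depends continuously on $\eta$. It is non-decreasing, since the contraction which defines it preserves non-decreasing functions. Put $s(x):=-t(1-x)$. As $F_i(\sigma)=-G_{i^*}(-\sigma)$, we have $s(Tx)=F_i(s(x))$ for $x\in I_i$. Iterating these relations gives
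\[s(y)-s(x)\le2^{1-p(x,y)},\qquad t(y)-t(x)\le2^{1-q(x,y)}.\]
So $s$ can jump only at backward cuts and $t$ only at forward cuts. Since no point is both, $\max\{p(x,y),q(x,y)\}\to\infty$ uniformly as $y-x\to0$. Hence for points $x_0<\cdots<x_r$ of $\Omega$,
\begin{equation}\label{eq:mesh}\sum_k\Delta(x_k,x_{k+1})\to0\quad\text{as}\quad\max_k(x_{k+1}-x_k)\to0,\end{equation}
uniformly in $\eta$: in each term one factor is uniformly small, and the other factors have bounded sum. In particular, a function whose increments are bounded in modulus by $\Delta$ is constant.

\emph{The normalisation.} Let $\tau(\sigma):=\sup(\{-\frac12\}\cup\{t(x)\colon s(x)<\sigma\})$. If $\sigma$ is strictly between $s(x)$ and $s(y)$ then $\tau(\sigma)$ is between $t(x)$ and $t(y)$. Define
\[\Phi(\sigma):=\int_0^\sigma\frac{\tau(\xi)\,d\xi}{1+\xi\tau(\xi)},\quad u(x):=e^{-\Phi(s(x))}\begin{pmatrix}1\\s(x)\end{pmatrix},\quad v(x):=\frac{e^{\Phi(s(x))}\,(1,t(x))}{1+s(x)t(x)}.\]
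Since $|\Phi|\le\frac13$ on $[-\frac12,\frac12]$, property (a) holds. Moreover
\begin{equation}\label{eq:pair}\begin{split}-\log v(x)u(y)&=\Phi(s(y))-\Phi(s(x))-\log\frac{1+s(y)t(x)}{1+s(x)t(x)}\\&=\int_{s(x)}^{s(y)}\frac{(\tau(\xi)-t(x))\,d\xi}{(1+\xi\tau(\xi))(1+\xi t(x))}\in[0,\Delta(x,y)],\end{split}\end{equation}
which is (b). For $x\in I_i$ we have $M_iu(x)=\lambda(x)u(Tx)$, where
\[\lambda(x)=(1+t_is(x))\,e^{\Phi(s(Tx))-\Phi(s(x))}\in(0,3].\]
The row $v(Tx)M_i$ is a multiple of $v(x)$, and pairing with $u(x)$ shows that it equals $\lambda(x)v(x)$. For $x,y\in I_i$ we therefore have
\[\lambda(y)\,v(Tx)u(Ty)=v(Tx)M_iu(y)=\lambda(x)\,v(x)u(y).\]
Thus $|\log\lambda(y)-\log\lambda(x)|\le\Delta(x,y)+\Delta(Tx,Ty)$, and by \eqref{eq:mesh} the function $\lambda$ takes a constant value $\lambda_i$ on $I_i$.

\emph{The choice of $\eta$.} Summing \eqref{eq:pair} over finer and finer partitions and using \eqref{eq:mesh} exhibits $\Phi(s(y))-\Phi(s(x))$ as a uniform limit of continuous functions of $\eta$. So $\lambda_i$ is continuous in $\eta$.

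Since $s(x)=-t(1-x)$, there is $c(x)>0$ such that $\Sigma v(1-x)^\top=c(x)u(x)$ and $u(1-x)^\top\Sigma=v(x)/c(x)$. Multiplying these gives
\[v(1-y)u(1-x)=\frac{c(y)}{c(x)}\,v(x)u(y).\]
As $\Delta(1-y,1-x)=\Delta(x,y)$, property (b) bounds the increments of $\log c$ by $\Delta$, so $c$ is constant. Transposing $v(Tx)M_i=\lambda_iv(x)$ now gives $M_{i^*}u(1-Tx)=\lambda_iu(1-x)$, whence $\lambda_{i^*}=\lambda_i$.

It follows that $\eta\mapsto(\delta\lambda_i^2)_{i=1}^m$ is a continuous map from $Q$ to itself. By Brouwer's theorem we may take $\eta$ to be a fixed point. The matrices $B_i:=M_i/\lambda_i$ then have determinant $\delta$ and satisfy (c) and (d).

\emph{Property (e).} Let $k$ be the first time at which $T^kx$ and $T^ky$ lie in different intervals $I_i$. By (c) there is a matrix $B$ of determinant $\delta^k$ with $v(x)=v(T^kx)B$ and $v(y)=v(T^ky)B$. Taking determinants of these pairs of rows gives
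\[t(y)-t(x)\simeq\delta^k|t(T^ky)-t(T^kx)|\simeq\delta^k,\]
by the separation of the ranges of the $G_i$. The same argument with $u$, $T^{-1}$ and the $F_i$ gives the estimate for $s$.

\emph{Property (f).} Let $\mathcal C$ be the cone of positive multiples of the vectors $(1,\sigma)^\top$ with slope $\sigma\in[-\frac12,\frac12]$. It is preserved by each $B_i$, and each $v(x)$ is positive on it. Put $\nu(z):=\sup_xv(x)z$. Since $\nu(u(y))=1$, it suffices to prove that $\nu(B_iz)\le\nu(z)$ for $z\in\mathcal C$.

For $x<y$ and $w\in\mathcal C$, the ratio $v(y)w/v(x)w$ is a non-decreasing function of the slope $\sigma$ of $w$. By (b) it is at most $1$ when $\sigma=s(x)$ and at least $1$ when $\sigma=s(y)$. Hence $x\mapsto v(x)w$ is non-decreasing where $s(x)\le\sigma$ and non-increasing where $s(x)\ge\sigma$. For $w=B_iz$ the slope lies in the range of $F_i$, so this function is non-decreasing to the left of $TI_i$ and non-increasing to its right. An endpoint of $TI_i$ in $(0,1)$ is a backward cut. So $t$ has no jump there, and by (b) neither does $v$. Therefore
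\[\nu(B_iz)=\sup_{x\in TI_i}v(x)B_iz=\sup_{x\in I_i}v(x)z\le\nu(z).\qedhere\]
\end{proof}

The functions $s,t,u,v$ have one-sided limits everywhere, and we use these to define their values at $0$ and $1$. Properties (b), (e) and (f) extend to these values. The vectors $u(x)$ span $\R^2$, as do the $v(x)$, so (f) implies that
\begin{equation}\label{eq:bdd}\text{the products of }B_1,\ldots,B_m,\ u(0)v(0),\ u(1)v(1)\text{ are bounded.}\end{equation}
Let $\phi:=(-s(0),1)$, so that $\phi u(0)=0$, and define $3\times3$ matrices
\[A_0:=\begin{pmatrix}1&\phi\\0&u(0)v(0)\end{pmatrix},\qquad A_i:=\begin{pmatrix}1&0\\0&B_i\end{pmatrix}\quad(1\le i\le m).\]
Their growth can be read off from $p$ and $q$. The telescoping of losses in the proof of (i) below also appears in \cite[Lemma 3.3]{CS}.

\begin{proposition}\label{pr:link}
There is $C>0$ such that the following hold for all $x\in\Omega$, with $p:=p(0,x)$ and $q:=q(0,x)$.
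\begin{enumerate}[(i)]
\item Every product of $A_0,\ldots,A_m$ of length at most $n$ has norm at most $C(\delta^{-q}+n\delta^p)$.
\item If $p+q\ge C$, then some product of length at most $(p+q)\delta^{-p-q}$, in which $A_0$ occurs, has upper right block $\phi+Gv(0)$ with $G\ge\delta^{-q}/C$.
\end{enumerate}
\end{proposition}
\begin{proof}
For a product $B$ of the $B_i$ put $z:=Bu(0)$, and define its \emph{gain} $\gamma:=\phi z$ and its \emph{loss} $\ell:=1-v(0)z\in[0,1)$. We claim that
\begin{equation}\label{eq:gain}|\gamma|\lesssim\delta^p+\delta^{-q}\ell.\end{equation}
Write $v(x)=\alpha v(0)+\beta\phi$. Then $\alpha=v(x)u(0)\in[1-\Delta(0,x),1]$, and taking the determinant with $v(0)$ shows that $\beta\simeq t(x)-t(0)\simeq\delta^q$. The inequality $v(x)z\le1$ gives $\beta\gamma\le\Delta(0,x)+\ell$. Since $\Delta(0,x)\simeq\delta^{p+q}$, this proves \eqref{eq:gain} when $\gamma\ge0$.

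If $\gamma<0$ then the slope of $z$ is less than $s(0)$. This is possible only if $B=B_iB'$, where $TI_i$ is the leftmost of the image intervals. The left endpoint of $I_i$ is then $y:=1-\theta$, a forward cut at which $t$ jumps and $s$ does not. We have $u(0)=B_iu(y+)$ and $v(0)=v(y+)B_i^{-1}$. The row $v^-:=v(y-)B_i^{-1}$ therefore satisfies $v^-u(0)=1$, so $v^-=v(0)-c_1\phi$ for a constant $c_1$. This constant is positive because $t(y-)<t(y+)$ and $\det B_i>0$. By (f) we have $v^-z=v(y-)B'u(0)\le1$, that is, $c_1|\gamma|\le\ell$. The claim is proved.

To prove (i), apply a product to a unit vector. By \eqref{eq:bdd} its last two coordinates stay bounded. The first coordinate changes only when $A_0$ is applied, and just after the $k$th such application the vector has the form $(y_k,b_ku(0))$, with $y_1$ and $b_1$ bounded. Let $\gamma_k$ and $\ell_k$ be the gain and loss of the product applied between the $k$th application and the next. Then
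\begin{equation}\label{eq:rec}y_{k+1}=y_k+b_k\gamma_k,\qquad b_{k+1}=(1-\ell_k)b_k.\end{equation}
Hence $\sum_k|b_k|\ell_k\le|b_1|$, and summing \eqref{eq:gain} gives (i).

For (ii) put $N:=p+q$. The rotation may take very long to come near $x$, so we use a shortcut. The sets $Z+k\theta$ with $1\le k\le2N$ divide $(0,1)$ into at most $2mN$ cells, on each of which $u$ varies by $O(\delta^{2N})$. Draw an edge from one cell to another if $T$ maps some point of $\Omega$ from the first into the second. This graph is strongly connected because forward orbits are dense. So it contains a path of some length $r<2mN$ from the leftmost cell to the cell of $x$.

Let $x_1,\ldots,x_r$ be points which define the successive edges of this path, with $x_k\in I_{i_k}$, and put $B:=B_{i_r}\cdots B_{i_1}$. By (c), \eqref{eq:bdd} and the triangle inequality,
\[\|Bu(0)-u(x)\|\lesssim N\delta^{2N}.\]
Now $\phi u(x)\simeq\delta^p$ and $1-v(0)u(x)\lesssim\delta^N$. For large $N$ the product $B$ therefore has gain $\gamma\gtrsim\delta^p$ and loss $\ell\lesssim\delta^N$. Let $R:=\lfloor c_2\delta^{-N}\rfloor$, where the constant $c_2\le1/(4m)$ is small enough that $R\ell\le\frac12$. The product $(A_0A_{i_r}\cdots A_{i_1})^RA_0$ has length at most $N\delta^{-N}$. By \eqref{eq:rec} its upper right block is $\phi+Gv(0)$, where
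\[G=\gamma\sum_{k=0}^{R-1}(1-\ell)^k\ge\tfrac12\gamma R\gtrsim\delta^{-q}.\qedhere\]
\end{proof}

\section{Finite sets with prescribed growth}\label{se:suf}

We now show that Theorem \ref{th:nec} is the only constraint on $\bar a_n$ which can be detected on the scale of powers of $n$. All of the sets constructed contain $I$, so for them $a_n=\bar a_n$.

\begin{theorem}\label{th:suf}
Let $(i,j)$ be admissible in dimension $d$, let $f$ have type $(i,j)$, and let $\eps>0$. Then there is a finite set $\A\subset M_d(\R)$ with $I\in\A$ and $\varrho(\A)=1$ such that
\[n^{-\eps}f(n)\lesssim a_n\lesssim n^\eps f(n)\qquad\text{for all }n\ge1.\]
\end{theorem}

Together the two theorems give the classification.

\begin{corollary}\label{co:class}
For $d\ge1$ and a positive sequence $(b_n)$ the following are equivalent.
\begin{enumerate}[(i)]
\item For every $\eps>0$ there is a finite set $\A\subset M_d(\R)$ with $\varrho(\A)=1$ and $n^{-\eps}b_n\lesssim\bar a_n\lesssim n^\eps b_n$.
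\item We have $b_n=n^{o(1)}f(n)$, where $f$ has a type which is admissible in dimension $d$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem \ref{th:suf} shows that (ii) implies (i). Assume (i). There are finitely many admissible pairs, so Theorem \ref{th:nec} gives functions $f_k$, all of one admissible type, and integers $N_k$ such that $|\log(f_k(n)/b_n)|\le k^{-1}\log n$ for $n\ge N_k$. Put $f:=f_1$ on $[1,N_2]$ and $f:=C_kf_k$ on $[N_k,N_{k+1}]$, where $C_1=1$ and the other constants make $f$ continuous. We may enlarge the $N_k$ successively so that they increase and satisfy $|\log C_{k-1}|\le k^{-1}\log N_k$. Then $|\log C_k|\le4k^{-1}\log N_k$, and $f$ is as required.
\end{proof}

The proof of Theorem \ref{th:suf} requires a lemma which chooses the marking and a proposition which assembles the matrices. Write $|x|_\T$ for the distance from $x$ to $\Z$. We use two standard consequences of the continued fraction expansion of $\theta$ (see \cite{Kh}). First, $|c\theta|_\T\ge1/(3|c|)$ for every nonzero integer $c$. Second, there is $C_0$ such that whenever an interval $I\subset\R$ and an arc $J\subset\T$ satisfy $|I||J|\ge C_0$, some integer $c\in I$ has $c\theta\in J$.

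\begin{definition}
Let $(p_k)$ and $(q_k)$ be strictly increasing sequences of positive integers, and put $c_{2k-1}:=p_k$ and $c_{2k}:=-q_k$. They form a \emph{schedule} of order $h\ge2$ if there are closed intervals $J_l\subset(0,1)$, with right endpoints $\rho_l$, such that for all $l\ge1$:
\begin{enumerate}[(S1)]
\item $J_{l+1}$ lies strictly to the left of $J_l$;
\item $18\rho_l|c_{l'}|<1$ whenever $l'\le l+h$;
\item $J_{l+2h}-c_{l+2h}\theta\subseteq J_l-c_l\theta$ in $\T$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{le:mark}
For every schedule of order $h$ there is a marking with $4h+1$ points such that, for all large $k$, both $(p_k,q_k)$ and $(p_{k+1},q_k)$ are values of the map $x\mapsto(p(0,x),q(0,x))$ on $\Omega$.
\end{lemma}
\begin{proof}
By (S2) and (S3), for each residue $s$ modulo $2h$ the arcs $J_l-c_l\theta$ with $l\equiv s$ shrink to a point $z_s$. For $l\equiv s$ put $x_l:=z_s+c_l\theta\in J_l$. These points decrease strictly and lie in $(0,\frac1{18})$. Let $Z$ consist of $0$, the points $z_s$ and the points $-\theta-z_s$.

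Fix $l>h$ and let $H:=\max\{|c_l|,|c_{l+1}|\}$. By (S2),
\begin{equation}\label{eq:zero}|c\theta|_\T>\rho_l\quad\text{whenever }0<|c|\le2H.\end{equation}
We claim also that
\begin{equation}\label{eq:only}|z_s+c\theta|_\T\le\rho_l\text{ and }|c|\le2H\quad\Longrightarrow\quad c=c_{l'}\text{ for some }l'\equiv s.\end{equation}
Indeed, take $l'\equiv s$ with $l-h<l'\le l+h$, and let $\rho:=\rho_{\min\{l,l'\}}$. None of $l,l+1,l'$ exceeds $\min\{l,l'\}+h$, so (S2) gives $|c-c_{l'}|<1/(6\rho)$. On the other hand $|(c-c_{l'})\theta|_\T\le\rho_l+\rho_{l'}\le2\rho$. These inequalities force $c=c_{l'}$.

We check that the $4h+1$ listed points lie on distinct orbits. Otherwise we would have $z_s\in\Z\theta$, or $z_s\in z_{s'}+\Z\theta$ with $s'\neq s$, or $-z_s\in z_{s'}+\Z\theta$. For large $l\equiv s$ this would give respectively $x_l=c\theta$, $x_l=z_{s'}+c\theta$ or $-x_l=z_{s'}+c\theta$, with $|c|\le2H$. The first contradicts \eqref{eq:zero}. By \eqref{eq:only} the others give $x_l=x_{l'}$ with $l'\ne l$, or $-x_l=x_{l'}$, and both are impossible. So $Z$ is a marking.

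Now consider a point of $(Z+c\theta)\cap(0,x_l]$ with $|c|\le H$. By \eqref{eq:zero} it is not $c\theta$. It is not $-(z_s+(1-c)\theta)$, since by \eqref{eq:only} it would then equal some $-x_{l'}$. So it is $z_s+c\theta$ for some $s$, and \eqref{eq:only} shows that it equals $x_{l'}$ with $c=c_{l'}$ and $l'\ge l$. Conversely, $x_l$ and $x_{l+1}$ are such points. For $x\in\Omega$ slightly larger than $x_l$, the pair $(p(0,x),q(0,x))$ is therefore $(p_k,q_k)$ if $l=2k-1$, and $(p_{k+1},q_k)$ if $l=2k$.
\end{proof}

In the next construction a plane can both receive growth from one neighbouring line and pass growth to another, using the two ends of the arc $u$. This accounts for the factor $\frac32$.

\begin{proposition}\label{pr:chain}
Let $(i,j)$ be admissible in dimension $d$ with $i<j$. Given a schedule of order $h$, put $\delta:=1/(18(4h+3))$ and $n_k:=(p_k+q_k)\delta^{-p_k-q_k}$. Then there is a finite set $\A\subset M_d(\R)$ with $I\in\A$ and $\varrho(\A)=1$ such that, uniformly for all large $k$,
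\begin{align}a_n&\lesssim n^i\left(\delta^{-q_k}+n\delta^{p_{k+1}}\right)^{j-i}&&\text{for all }n\ge1,\label{eq:U}\\a_n&\gtrsim n^i\delta^{-(j-i)q_k}&&\text{for all }n\ge n_k.\label{eq:L}\end{align}
\end{proposition}
\begin{proof}
Apply \S\ref{se:rot} to the marking of Lemma \ref{le:mark}, for which $m=4h+2$. For $0\le s\le j$ let $V_s:=\R^2$ if $s-i$ is positive and odd, and $V_s:=\R$ otherwise. The space $V_0\oplus\cdots\oplus V_j$ has dimension $j+1+\lceil(j-i)/2\rceil$, which is at most $d$ by \eqref{eq:law}.

For $1\le e\le m$ let $\hat B_e$ act as $B_e$ on each plane and as the identity on each line. For $1\le s\le j$ let $L_s$ vanish on all summands other than $V_{s-1}$ and $V_s$, and act on $V_{s-1}\oplus V_s$ as
\[\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&\phi\\0&u(0)v(0)\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}u(1)v(1)&\Sigma\phi^\top\\0&1\end{pmatrix},\]
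according as both summands are lines, $V_s$ is a plane, or $V_{s-1}$ is a plane. We pad these $m+j$ matrices with zeros to size $d$ and adjoin $I$ to obtain $\A$.

Let $\mathsf L_s$ be the restriction of $\{\hat B_1,\ldots,\hat B_m,L_s\}$ to $V_{s-1}\oplus V_s$, and let $b_s(n)\geq1$ be the largest norm of its products of length at most $n$. In the first case $b_s(n)\simeq n$. In the second case $\mathsf L_s=\{A_0,\ldots,A_m\}$. In the third case Proposition \ref{pr:curve}(d) shows that $\mathsf L_s$ is the image of that set under the map
\begin{equation}\label{eq:flip}\begin{pmatrix}1&\psi\\0&B\end{pmatrix}\longmapsto\begin{pmatrix}\Sigma B^\top\Sigma&\Sigma\psi^\top\\0&1\end{pmatrix},\end{equation}
which preserves norms and reverses products. So for $s>i$, Proposition \ref{pr:link}(i) and Lemma \ref{le:mark} give $b_s(n)\lesssim\delta^{-q_k}+n\delta^{p_{k+1}}$.

Consider a trajectory $y(0),\ldots,y(n)$ starting at a unit vector, with components $y_s(t)\in V_s$, and let $R_s:=\max_t\|y_s(t)\|$. By \eqref{eq:bdd} the diagonal blocks of all products are bounded, so $R_j\lesssim1$. We claim that
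\[R_{s-1}\lesssim b_s(n)(1+R_s).\]
Given $t$, let $t_1\le t$ be the last step at which $L_s$ is applied to a vector with nonzero component in $V_s$. If there is none then $\|y_{s-1}(t)\|\lesssim1$, and otherwise $\|y_{s-1}(t)\|\lesssim\|y_{s-1}(t_1)\|$. Let $t_0<t_1$ be the last earlier step at which some $L_r$ with $r\ne s$ is applied, or $t_0:=0$ if there is none. We cannot have $r<s$, since then $y_s,\ldots,y_j$ would vanish from time $t_0$ onwards. If $r>s$ then $y_{s-1}(t_0)=0$. In all cases, therefore, $\|y_{s-1}(t_0)\|\le1$. Between $t_0$ and $t_1$ the pair $(y_{s-1},y_s)$ evolves under $\mathsf L_s\cup\{I\}$, and the claim follows. Iterating it proves \eqref{eq:U}. Since $I\in\A$, we also obtain $\varrho(\A)=1$.

Now let $n\ge n_k$. For $s\le i$ put $W_s:=L_s^n$. For $s>i$ let $W_s$ be the product of $\hat B_1,\ldots,\hat B_m,L_s$ corresponding to the one which Proposition \ref{pr:link}(ii) provides for $(p,q)=(p_k,q_k)$, transformed by \eqref{eq:flip} in the third case. Each $W_s$ contains $L_s$, so its only nonzero blocks are on $V_{s-1}\oplus V_s$. Its block from $V_s$ to $V_{s-1}$ is
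\[n,\qquad\phi+Gv(0)\qquad\text{or}\qquad\Sigma\phi^\top+cGu(1)\]
in the three cases, where $G\gtrsim\delta^{-q_k}$. The block of $W_1\cdots W_j$ from $V_j$ to $V_0$ is the product of these blocks. Since $v(0)u(1)>0$, it has norm $\gtrsim n^iG^{j-i}$ when $k$ is large. The product $W_1\cdots W_j$ has length at most $jn$, and $a_{jn}\lesssim a_n$ by Theorem \ref{th:nec}. This proves \eqref{eq:L}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:suf}]
If $i=j$ then $f(n)\simeq n^j$ and $j\le d-1$, so we may use $I$ and a unipotent Jordan block of size $j+1$ padded with zeros. Suppose that $i<j$. We may assume that $f(1)=1$ and $\eps<\frac12$. The function $f_0(x):=(f(x)/x^i)^{1/(j-i)}$ has type $(0,1)$.

Put $\gamma:=\sqrt{1+\eps}$. Choose $K$ and then $h\geq2$ so large that
\[\tfrac12\eps^2(1-\gamma^{-1/2})K\ge C_0,\qquad18K\gamma^{3-h}<1,\qquad\gamma^{2h}\ge2.\]
With $\delta$ as in Proposition \ref{pr:chain}, define for $x\ge0$
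\[\psi(x):=\eps x+(1-2\eps)\log_{1/\delta}f_0(\delta^{-x}).\]
Both $\psi(x)$ and $x-\psi(x)$ vanish at $0$ and have difference quotients in $[\eps,1-\eps]$. Also
\begin{equation}\label{eq:psi}|\psi(x)-\log_{1/\delta}f_0(\delta^{-x})|\le\eps x.\end{equation}

Let $\xi_k:=\eps^{-2}\gamma^{2k}$. We construct a schedule of order $h$ such that
\[\psi(\xi_k)\le q_k<\psi(\xi_{k+1}),\qquad\xi_k-\psi(\xi_k)\le p_k<\xi_{k+1}-\psi(\xi_{k+1}).\]
These conditions confine $c_l$ to an interval of length at least $\gamma^l$, and ensure that $|c_l|\le\eps^{-2}\gamma^{l+3}$. Put $\rho_l:=\eps^2K\gamma^{-l-2h}$ and $J_l:=[\gamma^{-1/2}\rho_l,\rho_l]$. Then (S1) and (S2) hold for every choice of the $c_l$ in their intervals. Choose $c_1,\ldots,c_{2h}$ arbitrarily in these intervals. Since $|J_{l+2h}|\le\frac12|J_l|$, condition (S3) asks, once $c_l$ is chosen, that $c_{l+2h}\theta$ belong to a certain arc of length at least $\frac12|J_l|$. We have $\frac12|J_l|\gamma^{l+2h}\ge C_0$, so a suitable $c_{l+2h}$ exists. This defines the schedule by induction.

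Let $\A$ be given by Proposition \ref{pr:chain}. For large $n$ put $x:=\log_{1/\delta}n$ and choose $k$ with $\xi_k\le x<\xi_{k+1}$. Then $q_k\le\psi(x)+\eps x$ and $x-p_{k+1}\le\psi(x)$. By \eqref{eq:U} and \eqref{eq:psi},
\[a_n\lesssim n^i\left(n^{2\eps}f_0(n)\right)^{j-i}\le n^{2j\eps}f(n).\]
In the other direction, $p_{k-2}+q_{k-2}<\xi_{k-1}$, so for large $k$ we have $n_{k-2}\le\xi_{k-1}\delta^{-\xi_{k-1}}\le\delta^{-\xi_k}\le n$. Since $\xi_{k-2}\ge(1-3\eps)x$, we also have $q_{k-2}\ge\psi(x)-3\eps x$. By \eqref{eq:L} and \eqref{eq:psi},
\[a_n\gtrsim n^i\left(n^{-4\eps}f_0(n)\right)^{j-i}\ge n^{-4j\eps}f(n).\]
The finitely many remaining $n$ affect only the constants. Replacing $\eps$ by $\eps/(4j)$ finishes the proof.
\end{proof}

\section{Lower and upper growth exponents}\label{se:exp}

Define the \emph{lower} and \emph{upper exponents} of $\A$ to be
\[\alpha:=\liminf_{n\to\infty}\frac{\log\bar a_n}{\log n},\qquad\beta:=\limsup_{n\to\infty}\frac{\log\bar a_n}{\log n}.\]
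Morris \cite{Mo22} showed that growth exponents can oscillate. We can now say how large the oscillation can be in each dimension, and when $\alpha$ is an integer the answer involves no approximation.

\begin{theorem}\label{th:exp}
Let $d\geq1$, and let $P_d$ be the set of pairs of real numbers $0\le\alpha\le\beta$ such that
\[3\lceil\beta\rceil-\lfloor\alpha\rfloor\le2d-2.\]
The pairs of lower and upper exponents of finite sets $\A\subset M_d(\R)$ with $\varrho(\A)=1$ form a dense subset of $P_d$. This subset contains every point of $P_d$ for which $\alpha$ is an integer.
\end{theorem}
\begin{proof}
Theorem \ref{th:nec} gives $i\le\alpha\le\beta\le j$ for an admissible pair $(i,j)$, so every pair of exponents lies in $P_d$. Conversely let $(\alpha,\beta)\in P_d$, and put $i:=\lfloor\alpha\rfloor$ and $j:=\lceil\beta\rceil$. Let $\log f$ be a piecewise linear function of $\log x$ whose slope alternates between $\alpha$ and $\beta$ on intervals of rapidly increasing length. Then $f$ has type $(i,j)$ and exponents $\alpha$ and $\beta$, so density follows from Theorem \ref{th:suf}.

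Suppose that $\alpha=i$. If $\beta=i$ we use a Jordan block. Otherwise let $b:=(\beta-i)/(j-i)\in(0,1]$. We construct a schedule of order $2$ such that
\[\frac{q_k}{p_k+q_k}\to b,\qquad\frac{q_k}{p_{k+1}}\to0.\]
At step $k$ we first choose $p_k$ and $q_k$. If $k\ge3$ we require that $-c_l\theta$ lie in the interior of $J_{l-4}-c_{l-4}\theta$ for $l=2k-1,2k$. The integers satisfying each requirement have bounded gaps, so we can also arrange that $|q_k/(p_k+q_k)-b|<1/k$ and, if $k\ge2$, that both numbers exceed $k(p_{k-1}+q_{k-1})$. If $k\ge2$ we then choose nondegenerate intervals $J_{2k-3}$ and $J_{2k-2}$, so close to $0$ that (S1), (S2) and the inclusions (S3) into the earlier arcs hold. This completes the step.

Let $\A$ be given by Proposition \ref{pr:chain}. By \eqref{eq:L} its lower exponent is at least $i$, and taking $n=n_k$ shows that its upper exponent is at least $i+(j-i)b=\beta$. If $x=\log_{1/\delta}n$ lies between $p_k+q_k$ and $p_{k+1}+q_{k+1}$, then both $q_k$ and $x-p_{k+1}$ are at most $(b+o(1))x$. So by \eqref{eq:U} the upper exponent is exactly $\beta$. At the times $n=\delta^{-p_{k+1}}$ the same inequality gives $a_n\le n^{i+o(1)}$, so the lower exponent is exactly $i$.
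\end{proof}

The pair $(0,\lfloor2(d-1)/3\rfloor)$ belongs to $P_d$. Hence the exponent in the bound $\bar a_n=O(n^{\lfloor2(d-1)/3\rfloor})$, valid for finite sets with $\liminf\bar a_n/n=0$, cannot be reduced.

\section{Conclusions}

Varney and Morris \cite{VM} observed that very few general constraints on marginal growth were known. For the running maxima of finite sets of real matrices there is a further one, the inequality $3j-i\le2d-2$, and up to factors $n^\eps$ there are no others. Finiteness cannot be dropped, since the compact sets of Guglielmi and Zennaro \cite{GZ} violate Theorem \ref{th:nec} already in dimension two.

Our results do not describe how far $a_n$ may fall below $\bar a_n$, and we have not removed the factor $n^\eps$ from Theorem \ref{th:suf}. In dimension three our construction alternates between periods of nearly linear growth and periods of nearly no growth. Making these periods shorter requires more marked points, and hence more matrices. We do not know whether this reflects a real obstruction.

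\begin{question}
For which $\gamma\in(0,1)$ is there a finite set $\A\subset M_3(\R)$ with $a_n\simeq n^\gamma$?
\end{question}

The reduction of finite sets to pairs in \cite[\S4]{VM} multiplies the dimension by the cardinality, so it does not settle the following.

\begin{question}
Does Theorem \ref{th:suf} remain true if the cardinality of $\A$ must be bounded in terms of $d$ alone? What replaces \eqref{eq:law} for pairs of matrices?
\end{question}

\end{document}
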